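\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\nmax}[1]{\| #1 \|_{\max}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{On the distance from banded matrices to low-rank matrices\\ in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random embeddings approximate an $n \times n$ matrix of bandwidth $b$ to any fixed relative accuracy in the maximum norm with rank $\mathcal{O}(b \log n)$. The factor $b$ is necessary for dense blocks, and the factor $\log n$ for the identity matrix. We show that these two costs do not multiply: rank $\mathcal{O}(b \log n / \log b)$ is enough. When $n$ is polynomial in $b$, every banded matrix therefore has approximate rank $\mathcal{O}(b)$. We also prove that the distance from a random banded matrix to the matrices of rank $r$ has the exact order $\sqrt{b/r}$ when $b \log^4 n \lesssim r \lesssim n$ and $n$ is polynomial in $r$. This establishes the dependence on $b$ observed numerically by Budzinskiy (2023). The proofs replace random embeddings with concatenated codes built from Behrend's spheres. For general sparse matrices, approximate rank $\mathcal{O}(b)$ is impossible.
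\end{abstract}

\noindent\textbf{Keywords:} low-rank approximation, maximum norm, banded matrices, induced matchings

\section{Introduction}

A banded matrix usually has many singular values of comparable size, so it is far from all low-rank matrices in the spectral and Frobenius norms. The situation changes if the error is measured entry by entry. For $X \in \R^{n \times n}$, let
\begin{equation*}
    \nmax{X} = \max_{i,j} |X(i,j)|, \qquad d_r(X) = \min \{ \nmax{X - Y} : \rank Y \leq r \}.
\end{equation*}
Alon, Lee, Shraibman and Vempala \cite{alsv} and Udell and Townsend \cite{ut} bounded $d_r(X)$ with the Johnson--Lindenstrauss lemma, and Budzinskiy \cite{bud} did so with the Hanson--Wright inequality. These arguments compress a factorization of $X$ with a random matrix. Throughout, $\norm{\cdot}$ is the Euclidean norm, $[n] = \{1, \ldots, n\}$, and $c, C$ are positive absolute constants that may change from line to line.

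\begin{theorem}[{\cite{alsv}, \cite[proof of Theorem~3.4]{bud}}]
\label{thm:hw}
If $X(i,j) = \ip{u_i}{v_j}$ for all $i, j \in [n]$, then
\begin{equation*}
    d_r(X) \leq C \sqrt{\frac{\log(2n)}{r}} \, \max_i \norm{u_i} \, \max_j \norm{v_j}.
\end{equation*}
\end{theorem}

We say that $X$ has \textit{bandwidth} $b \in [n]$ if $X(i,j) = 0$ whenever $|i - j| \geq b$. For such a matrix, the factorization $X = I_n X$ gives
\begin{equation}
\label{eq:known}
    d_r(X) \leq C \sqrt{\frac{b \log(2n)}{r}} \, \nmax{X}.
\end{equation}

The accuracy of bounds of this kind was studied numerically in \cite{bud}. The errors computed there grow as $\sqrt{b}$ for random banded matrices \cite[Section~4.5]{bud} and polylogarithmically in $n$ for identity matrices \cite[Section~4.3]{bud}. Each factor in \eqref{eq:known} is indeed needed on its own. A Hadamard block of size $b$ requires rank proportional to $b$, and the identity matrix is subject to the following bound.

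\begin{theorem}[{\cite[Theorem~1.1]{alon}}]
\label{thm:alon}
Let $\frac{1}{2\sqrt{n}} \leq \varepsilon < \frac14$. If $d_r(I_n) \leq \varepsilon$, then
\begin{equation*}
    r \geq \frac{c \log n}{\varepsilon^2 \log(1/\varepsilon)}.
\end{equation*}
\end{theorem}

\noindent A block-diagonal matrix with $n/b$ Hadamard blocks contains both obstructions, and one might expect it to need rank of order $b \log(n/b)$ at fixed accuracy.

The standard alternative to random embeddings leads to the same rank. Reed--Solomon codes give
\begin{equation}
\label{eq:identity}
    d_r(I_n) \leq \frac{C}{\sqrt{r}} \cdot \frac{\log n}{\log r}, \qquad 2 \leq r \leq n,
\end{equation}
see \cite{ks, hollig, nnw}. Any approximant $Z_0$ of $I_{n/b}$ yields the approximant $(Z_0 \otimes I_b) X$ of a banded matrix $X$. This removes the logarithm from \eqref{eq:known} when $r/b$ is at least a fixed power of $n$. At fixed accuracy, however, Theorem~\ref{thm:alon} forces $\rank(Z_0 \otimes I_b) \geq c b \log(n/b)$.

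\subsection{Contributions and outline}

We prove that the expected product is not the right answer. Theorem~\ref{thm:main} approximates every matrix of bandwidth $b$ within $\varepsilon \nmax{X}$ by a matrix of rank at most
\begin{equation}
\label{eq:new}
    C \, \frac{b \log^2(2/\varepsilon)}{\varepsilon^2} \cdot \frac{\log(2n)}{\log(2b)}.
\end{equation}
For fixed $\varepsilon$ and $n \leq b^{\mathcal{O}(1)}$, this is $\mathcal{O}(b)$. A direct sum of polynomially many $b \times b$ blocks thus needs, up to a constant factor, no more rank than a single Hadamard block. Theorem~\ref{thm:sharp} removes all logarithms when $r$ is slightly larger: if $n \leq r^{\mathcal{O}(1)}$ and $r \geq C b \log^4(2n)$, then $d_r(X) = \mathcal{O}(\sqrt{b/r}) \nmax{X}$.

Three lower bounds accompany these results. The order $\sqrt{b/r}$ is attained by the random banded matrices of \cite{bud} (Theorem~\ref{thm:random}). For approximants $ZX$ with $Z$ independent of $X$, rank $\mathcal{O}(b)$ is possible only when $n$ is polynomial in $b$ (Theorem~\ref{thm:linear}). Finally, the band structure is essential, since some matrices with $b$ nonzero entries per row and column need nearly the whole logarithm (Theorem~\ref{thm:sparse_lower}).

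Our tool is a variant of error-correcting codes in which every codeword also permutes the rows of its block. Its basic instance uses lattice points on a sphere. This idea is due to Behrend \cite{behrend}; it underlies the induced matchings of Ruzsa and Szemer\'edi \cite{rs} and the matching vector families over large moduli in \cite{dgy}. The closest construction we know is that of Fischer et al.\ \cite{fischer}, who found graphs on $v$ vertices with $v^{c / \log\log v}$ induced matchings of linear size. The new step is to concatenate such objects, in the manner of Forney \cite{forney}. This yields polynomially many codewords with constant length and a constant alphabet.

Section~\ref{sec:codes} introduces the codes and relates them to low-rank approximation. We prove Theorem~\ref{thm:main} in Section~\ref{sec:concat} and Theorem~\ref{thm:sharp} in Section~\ref{sec:curves}. Section~\ref{sec:lower} contains the lower bounds and the comparison with general sparse matrices.

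\section{Approximation with twisted codes}
\label{sec:codes}

Let $V$ be a set with $v$ elements. A \textit{twisted code} with parameters $(N, v, k, Q, \eta)$ assigns to every $j \in [N]$ and $t \in [k]$ a permutation $\pi_{j,t}$ of $V$ and a labeling $z_{j,t} : V \to [Q]$ such that
\begin{equation}
\label{eq:code}
    \# \big\{ t \in [k] : z_{i,t}(\pi_{j,t} x) = z_{j,t}(\pi_{j,t} x) \big\} \leq \eta k \qquad \text{for all } i \neq j \text{ and } x \in V.
\end{equation}
We call $N$ the \textit{size}, $v$ the \textit{degree}, $k$ the \textit{length}, $Q$ the \textit{alphabet size} and $\eta$ the \textit{agreement}. A position counted in \eqref{eq:code} is a \textit{collision} for $(i,j,x)$. Note that both labelings are evaluated at the point selected by $j$.

A twisted code of degree one is an ordinary code with relative distance at least $1 - \eta$. Its size is at most $Q^k$ if $\eta < 1$. Codes of higher degree can be much larger, and the next lemma shows that a degree up to the bandwidth costs nothing in rank.

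\begin{lemma}
\label{lem:matrix}
Suppose that there is a twisted code with parameters $(N, v, k, Q, \eta)$, where $N \geq n$ and $v \leq 2b$. Then there exists $Z \in \R^{n \times n}$ with $\rank Z \leq 4bkQ$ such that every $X \in \R^{n \times n}$ of bandwidth $b$ satisfies
\begin{equation*}
    \nmax{X - ZX} \leq 2 \eta \nmax{X}.
\end{equation*}
\end{lemma}
\begin{proof}
Replacing $V$ with several disjoint copies of itself preserves \eqref{eq:code}, so we may assume that $2b \leq v \leq 4b$. Split $[n]$ into consecutive groups of $2b$ indices, the last one possibly shorter. Identify the indices in group $j$ with distinct pairs $(j,x)$, $x \in V$, and define the $k$-element sets
\begin{equation*}
    S_{j,x} = \big\{ \big(t, \pi_{j,t} x, z_{j,t}(\pi_{j,t} x) \big) : t \in [k] \big\} \subset [k] \times V \times [Q].
\end{equation*}
Let $Z\big( (j,x), (i,x') \big) = |S_{j,x} \cap S_{i,x'}| / k$. This is a multiple of the Gram matrix of the indicator vectors of the sets, so $\rank Z \leq kvQ$.

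For fixed $i$, the sets $S_{i,x'}$ are pairwise disjoint because each $\pi_{i,t}$ is injective. Hence the diagonal blocks of $Z$ are identity matrices. The union of these sets consists of triples $(t, y, z_{i,t}(y))$. For $i \neq j$, condition \eqref{eq:code} therefore gives
\begin{equation*}
    \sum_{x'} Z\big( (j,x), (i,x') \big) \leq \eta.
\end{equation*}
So every row of $Z - I_n$ has $\ell_1$-norm at most $\eta$ on each group. The support of a column of $X$ meets at most two groups, which proves the estimate.
\end{proof}

\begin{remark}
The proof only needs a partition of the rows into groups of size at most $2b$ such that each column meets few groups. If each column meets at most $\lambda$ groups, the error is at most $\lambda \eta \nmax{X}$, for any number of columns. Our upper bounds thus extend to matrices of local interactions on grids of any fixed dimension.
\end{remark}

The simplest twisted codes come from translations. We write $\Z_M$ for the integers modulo $M$.

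\begin{lemma}
\label{lem:translation}
Let $a_1, \ldots, a_N \in \Z_M^m$ be such that $\ip{a_j - a_i}{a_j}$ has additive order at least $k$ in $\Z_M$ for all $i \neq j$. Then there is a twisted code with parameters $(N, M^m, k, M, 1/k)$.
\end{lemma}
\begin{proof}
Take $V = \Z_M^m$, $\pi_{j,t} x = x + t a_j$ and $z_{j,t}(y) = \ip{a_j}{y}$. A collision at $t$ means that
\begin{equation*}
    \ip{a_j - a_i}{x} + t \ip{a_j - a_i}{a_j} = 0.
\end{equation*}
Two collisions at $t \neq t'$ would give $(t - t') \ip{a_j - a_i}{a_j} = 0$ with $0 < |t - t'| < k$, which is impossible.
\end{proof}

Suitable vectors can be found on a sphere. If $a, a' \in \Z^m$ are distinct and have the same norm, then
\begin{equation}
\label{eq:sphere}
    \ip{a - a'}{a} = \tfrac12 \norm{a - a'}^2 \quad \text{is a positive integer}.
\end{equation}

\begin{corollary}
\label{cor:basic}
For every $N \geq 2$ there are twisted codes with the following parameters:
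\begin{enumerate}
    \item[(a)] $(N, v, 8, Q, 1/8)$ with $\log v \leq C \log N$ and $2 \leq Q \leq C \log^3 N$;
    \item[(b)] $(N, 8^N, 8, 8, 1/8)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), let $m \geq 4$ be the smallest integer with $m^{m-3} \geq N$. Then $m \log m \leq C \log N$. The squared norm takes at most $m^3$ values on $\{0, \ldots, m-1\}^m$, so this set contains $N$ vectors of equal norm. For these vectors, the integers \eqref{eq:sphere} lie in $[1, m^3]$ and have order at least $8$ modulo $M = 8m^3$. Lemma~\ref{lem:translation} gives $Q = 8m^3$ and $\log v = m \log(8m^3)$.

For (b), apply Lemma~\ref{lem:translation} to the standard basis of $\Z_8^N$.
\end{proof}

\section{Proof based on concatenation}
\label{sec:concat}

In Corollary~\ref{cor:basic}, the first code has polynomial degree but a growing alphabet. The second has a constant alphabet but exponential degree. To combine their advantages, we encode the labels of one code with another code.

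\begin{lemma}
\label{lem:concat}
If there are twisted codes with parameters $(N, v, k, Q, \eta)$ and $(Q, v', k', Q', \eta')$, then there is one with parameters $(N, vv', kk', Q', \eta + \eta')$.
\end{lemma}
\begin{proof}
Denote the two codes by $(V, \pi, z)$ and $(V', \pi', z')$. For $j \in [N]$ and $(t,u) \in [k] \times [k']$, define on $V \times V'$
\begin{align*}
    \tilde{\pi}_{j,(t,u)}(x, w) &= \big( y, \pi'_{z_{j,t}(y), u} w \big), \quad \text{where } y = \pi_{j,t} x, \\
    \tilde{z}_{j,(t,u)}(y, w) &= z'_{z_{j,t}(y), u}(w).
\end{align*}
The first map is a permutation, since we can recover $x$ from $y$ and then invert the permutation of $V'$.

Fix $i \neq j$, a point $(x,w)$ and a position $t$. Put $\alpha = z_{j,t}(\pi_{j,t} x)$ and $\beta = z_{i,t}(\pi_{j,t} x)$. The pair $(t,u)$ is a collision exactly when
\begin{equation*}
    z'_{\beta, u}(\pi'_{\alpha, u} w) = z'_{\alpha, u}(\pi'_{\alpha, u} w).
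\end{equation*}
We have $\alpha = \beta$ for at most $\eta k$ values of $t$. For every other $t$, the displayed equality holds for at most $\eta' k'$ values of $u$. In total there are at most $(\eta + \eta') k k'$ collisions.
\end{proof}

\begin{lemma}
\label{lem:core}
There is an absolute constant $C_0$ such that, for every $N \geq 2$, there is a twisted code with parameters $(N, v, 512, 8, 3/8)$ and $v \leq N^{C_0}$.
\end{lemma}
\begin{proof}
Use Corollary~\ref{cor:basic}(a) twice and Corollary~\ref{cor:basic}(b) once to obtain codes with parameters
\begin{equation*}
    (N, v_1, 8, Q_1, \tfrac18), \qquad (Q_1, v_2, 8, Q_2, \tfrac18), \qquad (Q_2, 8^{Q_2}, 8, 8, \tfrac18).
\end{equation*}
Here $Q_1 \leq C \log^3 N$, so $Q_2 \leq C \log^3 Q_1 \leq C \log N$. By Lemma~\ref{lem:concat}, the concatenation of the three codes has the required length, alphabet size and agreement. Its degree satisfies
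\begin{equation*}
    \log v \leq C \log N + C \log Q_1 + Q_2 \log 8 \leq C_0 \log N. \qedhere
\end{equation*}
\end{proof}

Lemmas~\ref{lem:matrix} and \ref{lem:core} already give rank $\mathcal{O}(b)$ and relative error $3/4$ for $n \leq b^{1/C_0}$ groups of rows. Two more steps allow an arbitrary size and an arbitrary accuracy.

\begin{lemma}
\label{lem:size}
For every $N \geq 2$ and every real $\beta \geq 1$ there is a twisted code with parameters $(N, v, k, Q, 1/2)$ such that
\begin{equation*}
    v \leq \beta, \qquad Q \leq 2^{16}, \qquad k \leq C \Big( 1 + \frac{\log N}{\log(2\beta)} \Big).
\end{equation*}
\end{lemma}
\begin{proof}
We first recall the Gilbert--Varshamov construction. Let $q \geq 2^{16}$. A word in $[q]^\ell$ agrees in more than $\ell/8$ positions with at most $2^\ell q^{7\ell/8}$ words. Greedy selection therefore gives an ordinary code with agreement $1/8$ and size at least $(q^{1/8}/2)^\ell \geq q^{\ell/16}$. We take $\ell = \lceil 16 \log N / \log q \rceil$.

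If $\beta^{1/C_0} < 2^{16}$, then $\log(2\beta)$ is bounded, and we use this code with $q = 2^{16}$. Otherwise we take $q = \lfloor \beta^{1/C_0} \rfloor$, so that $\log q \geq c \log(2\beta)$, and concatenate with the code of size $q$ from Lemma~\ref{lem:core}. The result has degree at most $q^{C_0} \leq \beta$, length $512 \ell$ and agreement $1/8 + 3/8$.
\end{proof}

We reduce the agreement by sampling, as in Newman's argument \cite{newman}. The union bound runs over patterns of labels, so the size of the code does not enter it.

\begin{lemma}
\label{lem:amplify}
Let $\delta \in (0, 1/4)$ and $s = \lceil \log_2(1/\delta) \rceil$. If there is a twisted code with parameters $(N, v, k, Q, 1/2)$, then there is one with parameters $(N, v^s, K, \lceil 1/\delta \rceil, 4\delta)$, where $K = \lfloor 3 s k \delta^{-1} \log Q \rfloor + 1$.
\end{lemma}
\begin{proof}
For each $\tau \in [K]$, choose independently and uniformly a tuple $(t_1, \ldots, t_s) \in [k]^s$ and a function $h$ from $[Q]^s$ to a set with $\lceil 1/\delta \rceil$ elements. Define on $V^s$
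\begin{equation*}
    \tilde{\pi}_{j,\tau}(x) = (\pi_{j,t_1} x_1, \ldots, \pi_{j,t_s} x_s), \qquad \tilde{z}_{j,\tau}(y) = h\big( z_{j,t_1}(y_1), \ldots, z_{j,t_s}(y_s) \big).
\end{equation*}
With $i \neq j$ and $x \in V^s$ we associate two arrays $A, B \in [Q]^{s \times k}$,
\begin{equation*}
    A(l,t) = z_{j,t}(\pi_{j,t} x_l), \qquad B(l,t) = z_{i,t}(\pi_{j,t} x_l).
\end{equation*}
By \eqref{eq:code}, they agree in at most half of the entries of each row. The position $\tau$ is a collision for $(i,j,x)$ exactly when
\begin{equation}
\label{eq:pattern}
    h\big( A(1,t_1), \ldots, A(s,t_s) \big) = h\big( B(1,t_1), \ldots, B(s,t_s) \big).
\end{equation}

Now fix any two arrays that agree in at most half of each row. The event \eqref{eq:pattern} has probability at most $2^{-s} + \delta \leq 2\delta$, and these events are independent for different $\tau$. By the Chernoff bound, more than $4 \delta K$ of them occur with probability at most $\exp(-2\delta K/3) < Q^{-2sk}$. There are at most $Q^{2sk}$ pairs of arrays, so some choice works for all of them.
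\end{proof}

\begin{theorem}
\label{thm:main}
Let $b \in [n]$ and $\varepsilon \in (0,1)$. There exists a matrix $Z \in \R^{n \times n}$ such that
\begin{equation*}
    \rank Z \leq C \, \frac{b \log^2(2/\varepsilon)}{\varepsilon^2} \cdot \frac{\log(2n)}{\log(2b)}
\end{equation*}
and every $X \in \R^{n \times n}$ of bandwidth $b$ satisfies $\nmax{X - ZX} \leq \varepsilon \nmax{X}$.
\end{theorem}
\begin{proof}
Let $\delta = \varepsilon / 8$ and $s = \lceil \log_2(1/\delta) \rceil$. Apply Lemma~\ref{lem:size} with $N = 2n$ and $\beta = (2b)^{1/s}$. Since $\log(2\beta) \geq s^{-1} \log(2b)$ and $b \leq n$, the resulting code has length
\begin{equation*}
    k \leq C s \, \frac{\log(2n)}{\log(2b)}.
\end{equation*}
Lemma~\ref{lem:amplify} turns it into a code of degree at most $2b$, length $K \leq C s k / \varepsilon$, alphabet size at most $9/\varepsilon$ and agreement $\varepsilon/2$. Lemma~\ref{lem:matrix} then gives the required accuracy with $\rank Z \leq 36 b K / \varepsilon$. It remains to use $s \leq C \log(2/\varepsilon)$.
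\end{proof}

\begin{remark}
\label{rem:distance}
In terms of the distance, Theorem~\ref{thm:main} says that for $r \geq b$
\begin{equation*}
    d_r(X) \leq C \sqrt{\frac{\log(2n)}{\log(2b)}} \, \sqrt{\frac{b}{r}} \, \log\Big( \frac{2r}{b} \Big) \nmax{X}.
\end{equation*}
To see this, take $\varepsilon$ equal to the coefficient of $\nmax{X}$. If $\varepsilon \geq 1$, the zero matrix suffices. Otherwise $\log(2/\varepsilon) \leq \log(2r/b)$, and the rank in Theorem~\ref{thm:main} is at most $r$ when $C$ is large.
\end{remark}

For example, let $b = \lceil \sqrt{n} \rceil$ and fix the accuracy. The bound \eqref{eq:known} asks for rank of order $\sqrt{n} \log n$, whereas Theorem~\ref{thm:main} gives rank of order $\sqrt{n}$, which is optimal.

\section{Proof based on polynomial curves}
\label{sec:curves}

The factor $\log(2r/b)$ in Remark~\ref{rem:distance} comes from the sampling step. If $r/b$ is polylogarithmic in $n$ or larger, we can afford an alphabet that holds the integers \eqref{eq:sphere} directly, and neither sampling nor concatenation is needed. To increase the size of the code, we replace the lines of Lemma~\ref{lem:translation} with curves.

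\begin{lemma}
\label{lem:curves}
Let $p$ be a prime and let $\mathcal{A} \subset \F_p^m$ satisfy $\ip{a - a'}{a} \neq 0$ for all distinct $a, a' \in \mathcal{A}$. For every integer $D \geq 1$ there is a twisted code with parameters $(|\mathcal{A}|^D, p^m, p, p, 2D^2/p)$.
\end{lemma}
\begin{proof}
Index the codewords by tuples $j = (a_0, \ldots, a_{D-1}) \in \mathcal{A}^D$ and the positions by $t \in \F_p$. On $V = \F_p^m$, set
\begin{equation*}
    \pi_{j,t} x = x + \sum_{l=0}^{D-1} t^{D(l+1)} a_l, \qquad z_{j,t}(y) = \sum_{l=0}^{D-1} t^l \ip{a_l}{y}.
\end{equation*}
For $i = (a'_0, \ldots, a'_{D-1}) \neq j$, the collisions are the roots of
\begin{equation*}
    \sum_{l=0}^{D-1} t^l \ip{a_l - a'_l}{x} + \sum_{l,l'=0}^{D-1} t^{l + D(l'+1)} \ip{a_l - a'_l}{a_{l'}}.
\end{equation*}
All exponents here are distinct and smaller than $2D^2$. If $a_l \neq a'_l$, the coefficient of $t^{l + D(l+1)}$ is nonzero. So the polynomial has at most $2D^2$ roots.
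\end{proof}

\begin{theorem}
\label{thm:sharp}
There are absolute constants $C_1, C > 0$ with the following property. If $C_1 b \log^4(2n) \leq r \leq n$, then every $X \in \R^{n \times n}$ of bandwidth $b$ satisfies
\begin{equation*}
    d_r(X) \leq C \Big( \frac{\log n}{\log r} \Big)^2 \sqrt{\frac{b}{r}} \, \nmax{X}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\kappa = \log n / \log r \geq 1$ and $D = \lceil 32 \kappa \rceil$. By Bertrand's postulate, there is a prime $p$ with
\begin{equation*}
    4 b p^2 \leq r \leq 16 b p^2.
\end{equation*}
For large $C_1$, we have $p \geq \max\{16, \log_2^2(2n)\}$. It is enough to find a twisted code of size at least $n$, degree at most $2b$, length and alphabet size $p$, and agreement $2D^2/p$. Lemma~\ref{lem:matrix} then gives rank at most $r$ and relative error $4D^2/p \leq C \kappa^2 \sqrt{b/r}$.

Suppose that $2b < p^{16}$. Then $r \leq p^{19}$ and $n \leq p^D$. The Reed--Solomon code formed by the polynomials of degree less than $D$ over $\F_p$ has the required parameters.

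Suppose now that $2b \geq p^{16}$. Put $m = \lfloor \log_p(2b) \rfloor$ and $q = \lfloor p^{1/4} \rfloor$, so that $16 \leq m \leq \sqrt{p}$ and $q \geq p^{1/8}$. All squared norms and squared distances in $\{0, \ldots, q-1\}^m$ are smaller than $p$. Hence this set contains a subset $\mathcal{A}$ of vectors of equal norm with
\begin{equation*}
    |\mathcal{A}| \geq q^m / p \geq p^{m/16},
\end{equation*}
and the integers \eqref{eq:sphere} for $\mathcal{A}$ are nonzero modulo $p$. Since $2b < p^{m+1}$, we have $r \leq 8 p^{m+3} \leq p^{2m}$. It follows that $|\mathcal{A}|^D \geq r^{D/32} \geq n$, and Lemma~\ref{lem:curves} provides the code.
\end{proof}

\begin{corollary}
\label{cor:poly}
Let $\kappa \geq 1$ and $b \leq r \leq n \leq r^\kappa$. There is a constant $C_\kappa$, depending only on $\kappa$, such that every $X \in \R^{n \times n}$ of bandwidth $b$ satisfies
\begin{equation*}
    d_r(X) \leq C_\kappa \sqrt{\frac{b}{r}} \, \nmax{X} \cdot
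    \begin{cases}
        1 & \text{if } r \geq C_1 b \log^4(2n), \\
        \log(2r/b) & \text{otherwise}.
    \end{cases}
\end{equation*}
\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:sharp}. In the second case $b \geq n^{1/\kappa} / (C_1 \log^4(2n))$. So $\log(2n) / \log(2b)$ is bounded in terms of $\kappa$, and Remark~\ref{rem:distance} applies.
\end{proof}

\section{Accuracy of the bounds}
\label{sec:lower}

\subsection{Banded random uniform matrices}

As in \cite{bud}, let $U_{n,b}$ be the $n \times n$ matrix of bandwidth $b$ whose entries inside the band are independent and uniform in $(-1,1)$. A standard comparison with the Frobenius norm bounds its distance from below.

\begin{theorem}
\label{thm:random}
If $b \leq r \leq n / 480^2$, then $d_r(U_{n,b}) \geq c \sqrt{b/r}$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
Let $A$ be the leading $m \times m$ submatrix, where $m = 480^2 r$. Each of its rows and columns contains between $b$ and $2b$ random entries. Thus $\norm{A}_{\mathrm{F}}^2$ has mean at least $mb/3$ and variance at most $2mb/5$. By Chebyshev's inequality, $\norm{A}_{\mathrm{F}}^2 \geq mb/6$ with probability at least $0.995$.

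In the expansion
\begin{equation*}
    \norm{A^T A}_{\mathrm{F}}^2 = \sum_{i,i',j,j'} A(i,j) A(i,j') A(i',j) A(i',j'),
\end{equation*}
only the terms with $i = i'$ or $j = j'$ can have nonzero mean. So the mean is at most $8mb^2$, and $\norm{A^T A}_{\mathrm{F}} \leq 40 b \sqrt{m}$ with probability at least $0.995$.

When both events occur, the Cauchy--Schwarz inequality bounds the sum of the $r$ largest squared singular values of $A$ by $40 b \sqrt{rm} = mb/12$. By the Eckart--Young theorem, $\norm{A - Y}_{\mathrm{F}}^2 \geq mb/12$ whenever $\rank Y \leq r$. Therefore $d_r(U_{n,b}) \geq d_r(A) \geq \sqrt{b/(12m)}$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:random} and for $n \leq r^\kappa$, Corollary~\ref{cor:poly} now shows that $d_r(U_{n,b})$ has the exact order $\sqrt{b/r}$ both when $r/b$ is bounded and when $r/b \geq C_1 \log^4(2n)$. In between, the bounds differ by a factor of order $\log(2r/b) = \mathcal{O}(\log\log n)$.

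\subsection{Matrices of superpolynomial size}

The matrix $Z$ in Theorem~\ref{thm:main} does not depend on $X$. The same is true of the random embedding behind \eqref{eq:known}. For all methods of this form, the polynomial range is exactly where rank $\mathcal{O}(b)$ is possible.

\begin{theorem}
\label{thm:linear}
Let $r \geq b$. Suppose that $Z \in \R^{n \times n}$ has rank at most $r$ and that $\nmax{X - ZX} \leq \frac18 \nmax{X}$ for all $X$ of bandwidth $b$. Then
\begin{equation*}
    \log(n/b) \leq C (r/b)^2 \log(2r).
\end{equation*}
\end{theorem}
\begin{proof}
Take $N = \lfloor n/b \rfloor$ disjoint intervals $B_1, \ldots, B_N \subset [n]$ of length $b$, and write $B_S = \bigcup_{i \in S} B_i$. Any vector supported on one interval is a column of a matrix of bandwidth $b$ with the same maximum norm. So each row of $Z - I_n$ has $\ell_1$-norm at most $1/8$ on each $B_i$.

Let $m = \lceil 32 r/b \rceil$. We may assume that $N \geq 2m$, since otherwise the claim is immediate. For an $m$-element set $S \subset [N]$ and $i \notin S$, let $\Pi_{S,i}$ be the orthogonal projection onto the row space of the submatrix of $Z$ with columns $B_S \cup B_i$. Its trace is at most $r$. For a uniformly random pair $(S,i)$, symmetry gives
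\begin{equation*}
    \E \sum_{l \in B_i} \Pi_{S,i}(l,l) \leq \frac{r}{m+1} \leq \frac{b}{32}.
\end{equation*}
By Markov's inequality, we can fix $S$ such that for at least $(N-m)/2 \geq N/4$ indices $i \notin S$ there is $l_i \in B_i$ with $\Pi_{S,i}(l_i, l_i) \leq 1/16$. Call these indices good.

Let $i \neq i'$ be good, and let $w$ be row $l_i$ of $Z$ minus row $l_{i'}$. Column $l_i$ of $\Pi_{S,i}$ has norm at most $1/4$, and $\Pi_{S,i}$ fixes the restriction of $w$ to $B_S \cup B_i$. Hence
\begin{equation*}
    \tfrac34 \leq w(l_i) \leq \tfrac14 \big( \norm{w|_{B_i}} + \norm{w|_{B_S}} \big) \leq \tfrac14 \big( \tfrac54 + \norm{w|_{B_S}} \big).
\end{equation*}
So the rows $l_i$ with good $i$, restricted to $B_S$, are at mutual distances at least $7/4$.

Each restricted row has $\ell_1$-norm at most $m/8$. Round its entries toward zero to multiples of $1/m$. This moves it by at most $1/\sqrt{8}$, so the rounded rows remain distinct. After multiplication by $m$, they are points of $\Z^{mb}$ with $\ell_1$-norm at most $m^2/8$. Counting such points gives $N/4 \leq (2mb + 1)^{m^2/8}$, and the claim follows.
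\end{proof}

\subsection{Sparse matrices}

Call a matrix \textit{$b$-sparse} if it has at most $b$ nonzero entries in every row and every column. At fixed accuracy, such matrices can be much harder to approximate than banded ones. The proof below uses the familiar method of rounding factors and counting; compare \cite{ak}.

\begin{theorem}
\label{thm:sparse_lower}
Let $n \geq 16$ and $b \leq n/2$. There is a $b$-sparse matrix $X \in \{0,1\}^{n \times n}$ such that $d_r(X) \leq 1/4$ implies
\begin{equation*}
    r \geq c \, \frac{b \log(n/b)}{\log\log n}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $m = \lfloor n/b \rfloor \geq 2$. Consider all $b \times b$ arrays of $m \times m$ permutation matrices, padded with zeros to size $n \times n$. They are $b$-sparse, and their number is $(m!)^{b^2} \geq \exp(c n b \log(n/b))$. Let $r \geq 1$ be the smallest integer such that all of them satisfy $d_r(X) \leq 1/4$.

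Each of them has an approximant $Y$ with $\rank Y \leq r$ and $\nmax{Y} \leq 2$. John's theorem implies that $Y(i,j) = \ip{u_i}{v_j}$ for some $u_i, v_j \in \R^r$ with $\norm{u_i} \leq \sqrt{r}$ and $\norm{v_j} \leq \nmax{Y}$; see \cite{lmss}. Let $\delta = 1/(30\sqrt{\log n})$. Round the coordinates of all $u_i$, independently and without bias, to neighboring points of $\delta \Z$. The rounded vectors have norm at most $2\sqrt{r}$. Then round the coordinates of all $v_j$ to $(\delta/\sqrt{r}) \Z$ in the same way.

In each of the two steps, Hoeffding's inequality shows that a given inner product changes by more than $1/10$ with probability at most $2n^{-4.5}$. So there is an outcome in which all the new inner products differ from the entries of $X$ by less than $1/2$, and thus determine $X$.

After scaling the $v_j$ by $\sqrt{r}$, all $2n$ rounded vectors are points of $\delta \Z^r$ of norm at most $3\sqrt{r}$. By a volume comparison, there are at most $(C/\delta)^r$ such points. We conclude that $c n b \log(n/b) \leq 2nr \log(C/\delta)$.
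\end{proof}

At high accuracy the difference disappears. The following reduction to the identity matrix borrows its idea from cuckoo hashing with three choices \cite{fpss}.

\begin{theorem}
\label{thm:sparse_upper}
Every $b$-sparse matrix $X \in \R^{n \times n}$ satisfies $d_{300 b r}(X) \leq 3 \, d_r(I_n) \nmax{X}$.
\end{theorem}
\begin{proof}
Take three tables with $B = 100b$ bins each. Put every row index into one uniformly random bin of each table, independently. Call a column \textit{bad} if its nonzero entries cannot be assigned to distinct bins, with each entry assigned to a bin that contains its row.

By Hall's theorem, a bad column has $t \geq 4$ nonzero entries whose rows occupy fewer than $t$ bins. The probability of this is at most
\begin{equation*}
    \sum_{t=4}^{b} \binom{b}{t} \binom{3B}{t} \Big( \frac{t}{B} \Big)^{3t} \leq \sum_{t=4}^{b} \Big( \frac{t}{400 b} \Big)^t \leq \frac{2}{(100b)^4}.
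\end{equation*}
The event depends only on the rows in the support of the column, and this support meets the supports of at most $b^2$ other columns. Since $2e(b^2+1) \leq (100b)^4$, the Lov\'asz local lemma \cite{el} gives a placement without bad columns.

Write $X = \sum_\beta X_\beta$, where $X_\beta$ holds the entries assigned to bin $\beta$. Each $X_\beta$ has at most one nonzero entry per column. Moreover, $D_\beta X_\beta = X_\beta$, where $D_\beta$ is the diagonal projection onto the rows in $\beta$. Let $Z_0$ be a best approximant of $I_n$ of rank at most $r$, and set $Y = \sum_\beta D_\beta Z_0 X_\beta$. Then $\rank Y \leq 300br$ and
\begin{equation*}
    X - Y = \sum_\beta D_\beta (I_n - Z_0) X_\beta.
\end{equation*}
Each term has maximum norm at most $d_r(I_n) \nmax{X}$, and at most three terms contribute to any row.
\end{proof}

Together with \eqref{eq:identity}, this extends the bound $\mathcal{O}(\sqrt{b/r}) \nmax{X}$ to all $b$-sparse matrices when $r/b$ is at least a fixed power of $n$.

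\section{Discussion}

The logarithm in the Johnson--Lindenstrauss and Hanson--Wright bounds depends on where the nonzero entries are placed. Take $b \approx \sqrt{n}$ and a fixed accuracy. Theorem~\ref{thm:hw} gives the same rank $b \log n$ for banded and for sparse matrices. The worst-case rank has order $b$ in the first class and is at least $c b \log n / \log\log n$ in the second.

Lemma~\ref{lem:core} also has a combinatorial meaning. The sets $S_{j,x}$ form a $512$-uniform hypergraph that is a union of polynomially many induced matchings, each of which covers one eighth of the vertices. The construction does not give the corresponding statement for graphs, because concatenation multiplies the sizes of the edges.

Two gaps remain. We do not know whether the factor $\log(2r/b)$ in Corollary~\ref{cor:poly} is needed for $1 \ll r/b \ll \log^4 n$. Nor have we proved that the rank $b \log n / \log b$ in \eqref{eq:new} is optimal when $n$ is superpolynomial in $b$: Theorem~\ref{thm:linear} gives only the square root of $\log(n/b) / \log(2r)$ as a lower bound on $r/b$, and only for approximants $ZX$. Finally, our constants are large and the approximants are highly structured. Whether alternating projections or other local methods can find approximants of the same quality is an open question.

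\end{document}
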